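\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\one{\mathbf 1}

\begin{document}
\title[The price of a small control delay]{The price of a small control delay for path-dependent stochastic systems in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the first-order increase of the optimal cost when a control is delayed through an arbitrary probability measure $\mu$, rescaled to a window of length $\eps$. The system is a path-dependent stochastic evolution equation with random $C^{1,1}$ coefficients. The control is finite-dimensional, acts linearly on the drift, has quadratic cost, and lies in a polytope or a smooth convex body of positive curvature. We assume quadratic growth at the undelayed optimum, which is automatic for linear-convex problems, and we exclude initial layers and pointwise delays in the final cost. The increase is an explicit quadratic functional of the martingale part of the adjoint process, weighted by a logarithmic integral of the Laplace transform $\hat\mu$. For polytopes this weight is the smallest lag plus $2\sum\operatorname{Re}(1/z)$, summed over the zeros of $\hat\mu$ in the right half-plane. Curvature of the constraint moves it towards the mean lag. We also treat unconstrained controls, convex bang-bang problems without singular arcs, and finite-dimensional controlled diffusions with a smooth value function and a smooth nondegenerate interior feedback.
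\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper determines how much a small delay in the control costs. Consider the path-dependent stochastic evolution equation (PSEE) in a Hilbert space $H$
\begin{equation}\label{state}
\left\{\begin{aligned}
dx(t)&=\big[A(t)x(t)+b(t,x_{t-K,t})+Gv(t)\big]dt+\big[B(t)x(t)+\sigma(t,x_{t-K,t})\big]dw(t),\quad t\in[0,T],\\
x(t)&=x_0(t),\quad t\in[-K,0],
\end{aligned}\right.
\end{equation}
with the cost
\begin{equation}\label{cost}
J(v)=\E\Big[\int_0^T\Big(f(t,x_{t-K,t})+\tfrac12|v(t)|^2\Big)dt+h\Big(\int_{[-K,0]}x(T+s)\mu_2(ds)\Big)\Big].
\end{equation}
Here $x_{t-K,t}$ is the path of $x$ on $[t-K,t]$, the operators $A,B$ are unbounded, and $A,B,b,\sigma,f,h$ may be random. The controller chooses an adapted process $u$ in a convex set $U\subset\R^n$, and the system receives
\begin{equation}\label{delay}
v(t)=M_\eps u(t):=\int u(t-\eps s)\,\mu(ds),
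\end{equation}
where $\mu$ is a probability measure on $[0,1]$. Let $J^*_\eps$ be the infimum of the cost, and let $J_0^*$ be the infimum without delay. We call $J_\eps^*-J_0^*\ge0$ the \emph{price of the delay}.

Controls delayed through a general measure appear in the work of Liu, Song and Wang \cite{LSW}, which is our starting point. They prove a maximum principle whose adjoint equation is an anticipated backward stochastic evolution equation (ABSEE). Other maximum principles with delay are in \cite{CW,GM,MSWZ,Ch,LW}. These results describe optimal controls for a given delay. They do not say how much is lost through it, or which of two delay measures is worse.

Quantitative results exist in other settings. Clarke and Wolenski \cite{ClW} study the sensitivity of deterministic problems to a time delay, and Ishizaka \cite{Is} studies the dependence of solutions of evolution equations on a delay measure. The cost of a pure lag is analysed for particular financial models in \cite{MS,BD}. Closest to our result is the theory of performance limits for linear time-invariant plants. There the least squared error in tracking a step is the dead time plus $2\sum\operatorname{Re}(1/z)$, summed over the zeros in the right half-plane \cite{QD,CQT}. A penalty on the control adds a logarithmic integral \cite{CHC}, and \cite{SBKM} gives a nonlinear deterministic counterpart in the cheap control limit. We know of no earlier expansion of the value of a constrained nonlinear stochastic problem for a general delay measure.

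Put $\hat\mu(z)=\int e^{-zs}\mu(ds)$, $m_\mu=\int s\,\mu(ds)$ and $d_\mu=\min\operatorname{supp}\mu$. Define the \emph{effective delay}
\begin{equation}\label{tau}
\tau_\mu(\gamma)=m_\mu+\frac1{2\pi}\int_\R\log\big(1-\gamma+\gamma|\hat\mu(i\xi)|^2\big)\frac{d\xi}{\xi^2},\qquad \gamma\in[0,1].
\end{equation}
Let $(p,q)$ solve the adjoint equation of the undelayed problem, so that its optimal control is the projection of $-G^*p$ onto $U$. Let $\Gamma(t)$ be the derivative of this projection at $-G^*p(t)$, in the sense of Section \ref{sec:proj}. Our main result, Theorem \ref{main}, is
\begin{equation}\label{formula}
\lim_{\eps\downarrow0}\frac{J^*_\eps-J_0^*}{\eps}
=\frac12\,\E\int_0^T\big\la\Gamma(t)\,\tau_\mu(\Gamma(t))\,G^*q(t),\,G^*q(t)\big\ra\,dt .
\end{equation}
It holds for every $\mu$, under conditions (H1)--(H4) of Section \ref{sec:price}. In brief, the coefficients are $C^{1,1}$ with path derivatives of the type used in \cite{LSW}, the measure $\mu_2$ has no atom in $[-K,0)$, the set $U$ is a polytope or a $C^2$ body of positive curvature, and $J$ grows quadratically away from its minimizer. The control on $[-\eps,0)$ is either free or equal to the initial value of that minimizer. We assume no Markov property, no nondegeneracy of the noise and no regularity of a value function.

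Thus $q$, which does not enter the optimality condition when only the drift is controlled, sets the price of delay. Which feature of $\mu$ is priced depends on the control domain:
\begin{itemize}
\item Without constraints, only the smallest lag $d_\mu$ matters (Theorem \ref{free}).
\item For a polytope, however large, it is $\tau_\mu(1)=d_\mu+2\sum\operatorname{Re}(1/z)$, the sum being over the zeros of $\hat\mu$ with positive real part.
\item On an active curved constraint it is $\tau_\mu(\gamma)$, with $\gamma\in(0,1)$ determined by the curvature and the multiplier.
\item For convex bang-bang problems without singular arcs it is the mean lag $\tau_\mu(0)=m_\mu$ (Theorem \ref{bang}).
\end{itemize}
The constant $\tau_\mu(1)$ also governs finite-dimensional problems with controlled diffusion, provided that the value function is smooth and the optimal feedback is smooth, interior and nondegenerate (Theorem \ref{markov}).

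As in the analysis of small frictions \cite{CRT}, the problem reduces locally to tracking a Brownian motion. The lower bound is the delicate part, for two reasons. First, $M_\eps$ need not have a bounded inverse, so $u$ may stay far from the undelayed optimum while $M_\eps u$ is close to it. We handle this with stochastic convolutions that are orthogonal to all delayed adapted controls. Second, $J$ need not be convex. We therefore use these convolutions to turn any nearly optimal delayed control into an admissible undelayed one, whose cost is smaller by the amount predicted by \eqref{formula}.

Section \ref{sec:pre} fixes notation and recalls some classical results. Section \ref{sec:cell} studies the effective delay. Section \ref{sec:fast} treats the stochastic convolutions and the projection onto $U$. The expansions are proved in Section \ref{sec:price}, and Section \ref{sec:app} gives applications.

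\section{Preliminaries}\label{sec:pre}

Let $V\subset H\subset V^*$ be a Gelfand triple of separable Hilbert spaces. Let $w$ be a cylindrical $Q$-Wiener process on a separable Hilbert space $\mathcal K$, with augmented natural filtration $\mathbb F=(\mathcal F_t)$, and put $\mathcal F_t=\mathcal F_0$ for $t<0$. We write $\mathcal L_2^0(Y)$ for the Hilbert--Schmidt operators from $Q^{1/2}\mathcal K$ to a Hilbert space $Y$. The bracket in \eqref{formula} is the inner product of $\mathcal L_2^0(\R^n)$.

The space $L^2_{\mathbb F}(0,T;Y)$ of square integrable progressive processes has norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. We also use the weaker norm
\[
[\varphi]=\Big(\E\sup_{t\le T}\Big|\int_0^t\varphi(r)dr\Big|^2\Big)^{1/2}\le\sqrt T\,\|\varphi\|.
\]
We write $X_\eps\simeq Y_\eps$ if $\|X_\eps-Y_\eps\|\to0$ as $\eps\downarrow0$. The terms ``measure'' and ``uniformly integrable'', applied to sets and processes, refer to $dt\otimes\mathbb P$ on $[0,T]\times\Omega$. Functions of symmetric matrices are defined by the spectral calculus, and $C$ is a constant that may change from line to line.

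We use the following classical facts.

\begin{itemize}
\item[(F1)] (See \cite{Ho,RR}.) The Laplace transform is unitary from $L^2(\R_+;\mathbb C)$ onto the Hardy space $\mathcal H^2$ of the right half-plane. For $r>0$, the function $e_r(z)=1/(z+r)$ represents evaluation at $r$, and $\|e_r\|^2=1/(2r)$. If $0\le S\le1$ and $\int(1+\xi^2)^{-1}\log S\,d\xi>-\infty$, there is an outer function $\mathcal O$ with $|\mathcal O(i\xi)|^2=S(\xi)$. It satisfies
\[
\log|\mathcal O(r)|=\frac1{2\pi}\int_\R\frac{r\log S(\xi)}{r^2+\xi^2}d\xi,
\]
and $\mathcal O\mathcal H^2$ is dense in $\mathcal H^2$. A nonzero entire function $\phi$ that is bounded on the half-plane is the product of an outer function, a Blaschke product and $e^{-cz}$, where $c=-\limsup_{r\to\infty}r^{-1}\log|\phi(r)|$.
\item[(F2)] If a finite measure on $\R_+$ has $0$ in its support, convolution with it has dense range in $L^2(a,T)$ for every $a<T$. Indeed, the adjoint is injective by Titchmarsh's theorem \cite[Section VI.5]{Yo}.
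\item[(F3)] (Lenglart's inequality, \cite[Section IV.4]{RY}.) Let $X,R\ge0$ be continuous adapted processes starting at $0$, with $R$ nondecreasing. If $\E X_\rho^2\le\E R_\rho^2$ for all stopping times $\rho\le T$, then $\E\sup_{t\le T}X_t\le3\E R_T$.
\item[(F4)] (See \cite[Section VI.1]{RY}.) For a real continuous semimartingale $X$ and $c\in\R$, we have $\int_0^T\one_{\{X=c\}}d\la X\ra=0$.
\end{itemize}

\section{The effective delay of a measure}\label{sec:cell}

In this section norms are those of $L^2(\R_+)$. Let $Mg=\mu*g$, where $g$ is extended by zero. Then $M$ is a contraction with adjoint $M^*\lambda(a)=\int\lambda(a+s)\mu(ds)$. Put $F(a)=\mu((a,\infty))$ and
\[
g^s(a)=\one_{\{a<s\}}+g(a-s)\one_{\{a\ge s\}},\qquad s\in[0,1].
\]
Then $\int g^s\mu(ds)=F+Mg$ and $\int\|g^s\|^2\mu(ds)=m_\mu+\|g\|^2$. Define
\[
\mathcal E_\gamma(g)=\gamma\|F+Mg\|^2+(1-\gamma)\big(m_\mu+\|g\|^2\big).
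\]
The next computation is a Wiener--Hopf argument of the kind used in \cite{CQT,CHC}.

\begin{proposition}\label{cell}
For $\gamma\in[0,1]$ we have $\tau_\mu(\gamma)=\inf\{\mathcal E_\gamma(g):g\in L^2(\R_+)\}$. The function $\tau_\mu$ is continuous, concave and nonincreasing, with $\tau_\mu(0)=m_\mu$. Moreover,
\begin{equation}\label{zeros}
\tau_\mu(1)=d_\mu+2\sum_j\operatorname{Re}\frac1{z_j},
\end{equation}
where $z_j$ are the zeros of $\hat\mu$ in $\{\operatorname{Re}z>0\}$, counted with multiplicity.
\end{proposition}

\begin{proof}
Allowing complex $g$ does not change the infimum. The transform of $F$ is $(1-\hat\mu)/z$, which is the limit in $\mathcal H^2$ of $(1-\hat\mu)e_r$ as $r\downarrow0$. The number $\inf\mathcal E_\gamma-(1-\gamma)m_\mu$ is a squared distance to a subspace, so it depends continuously on $F$. Substituting $\phi=e_r-\hat g$, we see that it is the limit of
\[
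c_r=\inf_{\phi\in\mathcal H^2}\big\{\gamma\|e_r-\hat\mu\phi\|^2+(1-\gamma)\|e_r-\phi\|^2\big\}.
\]
Let $S(\xi)=1-\gamma+\gamma|\hat\mu(i\xi)|^2$. Since $|\hat\mu(i\xi)|^2\le S(\xi)\le1$, fact (F1) provides an outer function $\mathcal O$. With $\kappa_r=1-\gamma+\gamma\hat\mu(r)$, the expression in braces equals
\[
\frac1{2r}+\|\mathcal O\phi\|^2-2\kappa_r\operatorname{Re}\phi(r).
\]
As $\mathcal O\phi$ ranges over a dense subspace,
\[
c_r=\frac1{2r}\Big(1-\frac{\kappa_r^2}{|\mathcal O(r)|^2}\Big).
\]
Now $r^{-1}\log\kappa_r\to-\gamma m_\mu$. By monotone convergence, $r^{-1}\log|\mathcal O(r)|\to(2\pi)^{-1}\int\xi^{-2}\log S\,d\xi$. This integral is finite, because $\log S=O(\xi^2)$ near $0$. Hence $\inf\mathcal E_\gamma$ is given by \eqref{tau}.

The map $\gamma\mapsto\mathcal E_\gamma(g)$ is affine, and it is nonincreasing by Jensen's inequality. So $\tau_\mu$ is nonincreasing, concave and upper semicontinuous, and therefore continuous on $[0,1]$.

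Finally, $r^{-1}\log\hat\mu(r)\to-d_\mu$ as $r\to\infty$. For $\gamma=1$, (F1) thus gives
\[
\frac{\kappa_r}{|\mathcal O(r)|}=e^{-d_\mu r}\prod_j\Big|\frac{r-z_j}{r+\bar z_j}\Big| .
\]
The zeros stay away from $0$ and satisfy $\sum_j\operatorname{Re}z_j/|z_j|^2<\infty$. We may therefore differentiate the logarithm term by term at $r=0$, which gives \eqref{zeros}.
\end{proof}

The lower bound will use the dual problem. Let $\lambda_1$ be the orthogonal projection of $F$ onto $\ker M^*$. By Proposition \ref{cell},
\begin{equation}\label{lam1}
\la\lambda_1,F\ra=\|\lambda_1\|^2=\tau_\mu(1).
\end{equation}

\begin{lemma}\label{dual}
For each $L\ge1$ there are $k_{\gamma,s}\in L^2(\R_+)$, Borel in $(\gamma,s)\in[0,1]^2$ and of norm at most $2$, with the following properties.
\begin{itemize}
\item[(i)] $k_{0,s}=0$ and $k_{1,s}=\lambda_1$. For $\gamma<1$, the function $k_{\gamma,s}$ is supported in $[0,L+1]$.
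\item[(ii)] $\int k_{\gamma,s}(a+s)\mu(ds)=0$ for almost every $a>0$.
\item[(iii)] Put $k_\gamma=\int k_{\gamma,s}\mu(ds)$ and
\[
D_L(\gamma)=2\int\la k_{\gamma,s},\one_{[0,s)}\ra\mu(ds)-\|k_\gamma\|^2-\frac1{1-\gamma}\int\|k_{\gamma,s}-k_\gamma\|^2\mu(ds),
\]
omitting the last term if $\gamma=1$. Then $D_L(\gamma)\to\tau_\mu(\gamma)$ as $L\to\infty$, for each $\gamma\in(0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\gamma=1$, use \eqref{lam1}. For $0<\gamma<1$, the functional $\mathcal E_\gamma$ has a unique minimizer $g$, which is continuous in $\gamma$. The function $\lambda=F+Mg$ satisfies
\begin{equation}\label{euler}
\gamma M^*\lambda+(1-\gamma)g=0,\qquad \|\lambda\|^2\le\tau_\mu(\gamma)\le1 .
\end{equation}
Let $\ell=\lambda\one_{[0,L]}$ and
\[
k_{\gamma,s}(a)=\gamma\ell(a)+(1-\gamma)\one_{\{a<s\}}-\gamma(M^*\ell)(a-s)\one_{\{a\ge s\}} .
\]
The norm bound, (i) and (ii) are immediate. As $L\to\infty$, these functions converge, uniformly in $s$, to $\gamma\lambda+(1-\gamma)g^s$, whose $\mu$-average is $\lambda$. Hence
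\[
D_L(\gamma)\to2\big(\gamma\la\lambda,F\ra+(1-\gamma)m_\mu\big)-\big(\gamma\|\lambda\|^2+(1-\gamma)(m_\mu+\|g\|^2)\big).
\]
The second bracket is $\tau_\mu(\gamma)$. Pairing the equation in \eqref{euler} with $g$ shows that the first bracket has the same value.
\end{proof}

\section{Stochastic convolutions and the projection onto the control domain}\label{sec:fast}

\subsection{Rapidly oscillating convolutions}

Let $\mathbb H=L^2_{\mathbb F}\big(0,T;L^2(\R_+;\mathcal L_2^0(\R^n))\big)$. For $\Phi\in\mathbb H$ put
\[
I_\eps\Phi(t)=\eps^{-1/2}\int_0^{t\wedge T}\Phi\Big(r,\frac{t-r}\eps\Big)dw(r),\qquad t\ge0,
\]
and $I_\eps\Phi(t)=0$ for $t<0$. By It\^o's isometry, $I_\eps$ is an isometry from $\mathbb H$ into $L^2(\R_+\times\Omega)$, and
\begin{equation}\label{tail}
\E\int_T^\infty|I_\eps\Phi|^2dt=\E\int_0^T\!\!\int_{(T-r)/\eps}^\infty|\Phi(r,a)|^2\,da\,dr\to0 .
\end{equation}
In particular $(I_\eps\Phi,I_\eps\Psi)\to(\Phi,\Psi)_{\mathbb H}$.

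\begin{lemma}\label{fast}
Let $\Phi\in\mathbb H$ and let $R$ be a bounded progressive matrix process. Then the family $|I_\eps\Phi|^2$ is uniformly integrable, $R\,I_\eps\Phi\simeq I_\eps(R\Phi)$, and $[I_\eps\Phi]\to0$.
\end{lemma}

\begin{proof}
By density we may assume that $\Phi$ is bounded and vanishes for $a>L$. The Burkholder--Davis--Gundy inequality then bounds $I_\eps\Phi$ in $L^4$, which gives the first claim.

If $R$ is uniformly Lipschitz in time, both $R(t)I_\eps\Phi(t)$ and $I_\eps(R\Phi)(t)$ are within $O(\eps)$, in $L^2$, of $R((t-L\eps)^+)I_\eps\Phi(t)$. A general $R$ is the $L^4$ limit of the Lipschitz processes $j\int_{(t-1/j)^+}^tR\,dr$. The $L^4$ bound makes the approximation uniform in $\eps$.

By the stochastic Fubini theorem, $Y(t)=\int_0^tI_\eps\Phi\,dr$ satisfies $\E|Y(t)|^2\le C\eps$. Hence $[I_\eps\Phi]^2\le2\|Y\|\,\|I_\eps\Phi\|\to0$.
\end{proof}

We shall apply Lemma \ref{fast} to measurable families $(\Phi_s)_{s\in[0,1]}$ that are bounded in $\mathbb H$. By dominated convergence, its conclusions may then be integrated against $\mu(ds)$.

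\begin{lemma}\label{orth}
Let $(\Phi_s)$ be such a family, with $\int\Phi_s(r,a+s)\mu(ds)=0$ almost everywhere. If $\varphi_\eps$ are uniformly bounded progressive processes on $[-\eps,T]$, then
\[
\eps^{-1/2}\,\E\int_0^T\!\!\int\big\la I_\eps\Phi_s(t),\varphi_\eps(t-\eps s)\big\ra\mu(ds)\,dt\to0 .
\]
\end{lemma}

\begin{proof}
Extend $\varphi_\eps$ by zero after $T$. We have
\[
\E\big[I_\eps\Phi_s(t+\eps s)\mid\mathcal F_t\big]=I_\eps\big(\Phi_s(\cdot,\cdot+s)\big)(t),
\]
and the $\mu$-average of the right side is zero. After the substitution $t\mapsto t+\eps s$, the expression in the lemma therefore vanishes if $\int_0^T$ is replaced by $\int_0^{T+\eps}$. By the Cauchy--Schwarz inequality, the contribution of $[T,T+\eps]$ is at most
\[
C\int\Big(\E\int_T^\infty|I_\eps\Phi_s|^2dt\Big)^{1/2}\mu(ds).
\]
This tends to zero by \eqref{tail}.
\end{proof}

\subsection{The projection}\label{sec:proj}

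Let $U\subset\R^n$ be a compact convex polytope or a \emph{smooth body}, by which we mean a compact convex body whose boundary is $C^2$ with positive principal curvatures. Let $\Pi$ be the projection onto $U$. For $\zeta\in\R^n$ write
\[
\bar u=\Pi\zeta,\qquad\nu=\zeta-\bar u,\qquad\psi(a)=\la\nu,\bar u-a\ra .
\]
The function $\psi$ is affine and nonnegative on $U$, and
\[
\tfrac12|a-\zeta|^2-\tfrac12|\bar u-\zeta|^2=\tfrac12|a-\bar u|^2+\psi(a).
\]
Put $\pi(e)=\Pi(\zeta+e)-\bar u$. The function
\[
e\mapsto\max_{a\in U}\big\{\la e,a-\bar u\ra-\tfrac12|a-\bar u|^2-\psi(a)\big\}
\]
vanishes at $0$. The maximum is attained at $\Pi(\zeta+e)$, and the gradient is $\pi(e)$. Consequently
\begin{equation}\label{env}
\tfrac12|\pi(e)|^2+\psi(\Pi(\zeta+e))=\la e,\pi(e)\ra-\int_0^1\la e,\pi(re)\ra dr .
\end{equation}

We now define, as Borel functions of $\zeta$, a symmetric matrix $0\le\Gamma\le I$ and a $\Gamma$-invariant subspace $E$ such that
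\begin{equation}\label{diff}
\pi(e)=\Gamma e+o(|e|),\qquad e\in E,\ e\to0 .
\end{equation}
We denote by $P$ the orthogonal projection onto $\Gamma E$.

\emph{Polytopes.} Let $\mathsf F$ be the face containing $\bar u$ in its relative interior. Let $\mathsf N$ be the face of the normal cone of $\mathsf F$ containing $\nu$ in its relative interior. We take for $\Gamma$ the orthogonal projection onto the direction space of $\mathsf F$, and for $E$ the direction space of $\mathsf F+\mathsf N$. Then $\pi(e)=\Gamma e$ for small $e\in E$.

\emph{Smooth bodies, $\zeta\in U$.} We take $\Gamma=I$. The subspace $E$ is $\R^n$ at interior points and the tangent space at boundary points.

\emph{Smooth bodies, $\zeta\notin U$.} Let $\Lambda$ be $|\nu|$ times the shape operator of $\partial U$ at $\bar u$. It is positive definite on the tangent space $\nu^\perp$. The support function $S_U$ is $C^2$ away from $0$. At $\nu$ its gradient is $\bar u$, and its Hessian is $\Lambda^{-1}$ on $\nu^\perp$ and zero on $\R\nu$ \cite[Section 2.5]{Sc}. Since $\zeta=\nu+\nabla S_U(\nu)$, the inverse function theorem shows that $\Pi$ is $C^1$ outside $U$. We take $E=\R^n$ and
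\[
\Gamma=\nabla\Pi(\zeta)=(I+\Lambda)^{-1}P,
\]
so that $P$ is the projection onto $\nu^\perp$.

In the last case we need two lower bounds on $\psi$. At every boundary point, $U$ is contained in a tangent ball of fixed radius. Hence
\begin{equation}\label{roll}
\psi(a)\ge c|\nu|\,|a-\bar u|^2,\qquad a\in U .
\end{equation}
Next, fix $\delta>0$. The inequality $\la\nu+\beta,a\ra\le S_U(\nu+\beta)$ and Taylor's formula give
\begin{equation}\label{supp}
\psi(a)\ge\la\beta,a-\bar u\ra-\tfrac12\la\Lambda^{-1}\beta,\beta\ra-\varpi(|\beta|)|\beta|^2,\qquad a\in U,\ \beta\perp\nu,\ |\nu|\ge\delta,
\end{equation}
where $\varpi$ is a bounded function with $\varpi(0+)=0$, depending only on $U$ and $\delta$.

Now let $\zeta$ be a process of the form
\begin{equation}\label{semi}
\zeta(t)=\zeta(0)+\mathcal A(t)+\int_0^t\Sigma\,dw,\qquad\Sigma\in L^2_{\mathbb F}(0,T;\mathcal L_2^0(\R^n)),
\end{equation}
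where $\mathcal A$ is continuous and adapted, with square integrable total variation. Put $\zeta(t)=\zeta(0)$ for $t<0$. The objects $\bar u,\nu,\psi,\Gamma,E,P,\Lambda$ are henceforth evaluated at $\zeta(t)$.

The integral $\int_0^T|\mathcal A(t)-\mathcal A(t-\eps s)|^2dt$ is at most $\eps$ times the total variation of $\mathcal A$ times its modulus of continuity at $\eps$. Therefore
\begin{equation}\label{incr}
\eps^{-1/2}\big(\zeta(\cdot-\eps s)-\zeta\big)\simeq-I_\eps(\one_{[0,s)}\Sigma).
\end{equation}
Doob's inequality and Fubini's theorem also give
\begin{equation}\label{osc}
\E\int_0^T\sup_{t-L\eps\le r\le t}|\zeta(t)-\zeta(r)|^2dt\le CL\eps .
\end{equation}

\begin{lemma}\label{lin}
The range of $\Sigma(t)$ lies in $E(t)$ almost everywhere. Suppose that $e_\eps\simeq I_\eps\Phi$, where the range of $\Phi(r,a)$ lies in $E(r)$, and let $a_\eps=\Pi(\zeta+\sqrt\eps\,e_\eps)$. Then
\[
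\eps^{-1/2}(a_\eps-\bar u)\simeq I_\eps(\Gamma\Phi),\qquad
\eps^{-1}\E\int_0^T\psi(a_\eps)dt\to\tfrac12\big(\Gamma(I-\Gamma)\Phi,\Phi\big)_{\mathbb H}.
\]
\end{lemma}

\begin{proof}
For a polytope, apply (F4) to the finitely many affine functions of $\zeta$ that define the affine hulls of the sets $\mathsf F+\mathsf N$. For a smooth body, apply it to a $C^2$ function of $\zeta$ that agrees with the signed distance near $\partial U$. This proves the first claim.

Since $\Pi$ is Lipschitz, Lemma \ref{fast} allows us to replace $e_\eps$ by the projection of $I_\eps\Phi(t)$ onto $E(t)$. Then $\eps^{-1/2}\pi(\sqrt\eps e_\eps)-\Gamma e_\eps$ tends to zero in measure by \eqref{diff}, and it is bounded by $2|e_\eps|$. By uniform integrability it tends to zero in $L^2$. This gives the first limit. Apply it to $re_\eps$ for $0\le r\le1$ and use \eqref{env} to obtain the second.
\end{proof}

\section{The price of delay}\label{sec:price}

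\subsection{Formulation of the control problem}

Let $J_0^*$ be the infimum of $J$ over $\mathcal U_0=L^2_{\mathbb F}(0,T;U)$. Let $J_\eps^*$ be the infimum of $J(M_\eps u)$ over $u\in L^2_{\mathbb F}(-\eps,T;U)$. The deterministic initial segment of $u$ is thus part of the control. Since $M_\eps u\in\mathcal U_0$, we have $J_\eps^*\ge J_0^*$. We impose the following conditions.

\begin{itemize}
\item[(H1)] $A$ and $B$ are bounded, strongly progressively measurable processes with values in $\mathcal L(V,V^*)$ and $\mathcal L(V,\mathcal L_2^0(H))$. For some $c>0$,
\[
2\la A(t)y,y\ra_*+\|B(t)y\|_{\mathcal L_2^0(H)}^2\le-c\|y\|_V^2+C\|y\|_H^2,\qquad y\in V.
\]
Moreover $G\in\mathcal L(\R^n,V)$ and $x_0\in C([-K,0];H)$.
\item[(H2)] $b,\sigma,f$ are progressively measurable, $h$ is $\mathcal F_T$-measurable, and all four are square integrable at the zero state. They are Fr\'echet differentiable in the state, with derivatives that are bounded and Lipschitz uniformly in $(t,\omega)$. Paths carry the supremum norm. The derivatives of $b,\sigma,f$ have the form
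\[
Z\mapsto\int_{[-K,0]}\kappa(t,\omega,x,s)Z(t+s)\mu_0(ds)
\]
for a fixed finite measure $\mu_0$ and bounded operator kernels $\kappa$, strongly measurable and progressive in $(t,\omega)$. The finite measure $\mu_2$ has no atom in $[-K,0)$.
\item[(H3)] $U$ is a compact convex polytope or a smooth body.
\item[(H4)] There are $\bar u\in\mathcal U_0$ and $c>0$ such that $J(v)\ge J(\bar u)+c\|v-\bar u\|^2$ for all $v\in\mathcal U_0$.
\end{itemize}

The form of the derivatives in (H2) implies conditions (C0)--(C2) of \cite{LSW}, and it covers pointwise and distributed state delays. By \cite[Theorem 3.2]{LSW}, equation \eqref{state} has a unique solution $x^v$ for every $v\in L^2_{\mathbb F}(0,T;\R^n)$.

\subsection{Adjoint equation and variational estimate}

Fix any $\bar u\in L^2_{\mathbb F}(0,T;\R^n)$, with state $\bar x$, and evaluate all derivatives along $\bar x$. The derivatives of $b,\sigma,f$ define bounded operators $\rho_b,\rho_\sigma,\rho_f$ between $L^2$ spaces of paths \cite[Proposition 4.1]{LSW}. By \cite[Theorem 3.4 and Section 5.3]{LSW}, the ABSEE
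\begin{equation}\label{adj}
\begin{aligned}
p(t)={}&\int_{(t,T]\cap[T-K,T]}\E^{\mathcal F_s}[\partial h]\,\mu_2(d(s-T))-\int_t^Tq\,dw\\
&+\int_t^T\Big\{A^*p+B^*q+\E^{\mathcal F_s}\big[\rho^*_{b,s}(p)+\rho^*_{\sigma,s}(q)+\rho^*_{f,s}(1)\big]\Big\}ds
\end{aligned}
\end{equation}
has a unique solution $(p,q)\in L^2_{\mathbb F}(0,T;V\times\mathcal L_2^0(H))$. Let $\hat x$ solve \eqref{state} linearized at $\bar x$, with zero initial path and input $G\varphi$. The duality in the proof of \cite[Theorem 5.1]{LSW} reads
\begin{equation}\label{duality}
\E\Big[\int_0^T\rho_{f,t}(\hat x)dt+\Big\la\partial h,\int\hat x(T+s)\mu_2(ds)\Big\ra\Big]=(G^*p,\varphi).
\end{equation}
Here $G^*$ is the adjoint of $G:\R^n\to H$. Put
\[
\zeta=-G^*p,\qquad\Sigma=-G^*q,
\]
defining $\zeta(T)$ as the left limit. Test \eqref{adj} against the columns of $G$, which belong to $V$. Since $\mu_2$ has no atom in $[-K,0)$, we find that $\zeta$ has the form \eqref{semi}.

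\begin{proposition}\label{three}
Assume (H1)--(H2), and let $J^\circ(v)=J(v)-\frac12\|v\|^2$. For $v,v'\in L^2_{\mathbb F}(0,T;\R^n)$,
\[
\big|J^\circ(v)-J^\circ(v')+(\zeta,v-v')\big|\le C\|G\|^2_{\mathcal L(\R^n,V)}\,[v-v']\,\big([v-\bar u]+[v'-\bar u]\big),
\]
where $C$ does not depend on $G$ or $\bar u$.
\end{proposition}

\begin{proof}
Write $Z_t^\star=\sup_{r\le t}\|Z(r)\|_H$ and $Y(t)=G\int_0^t(v-v')dr$. The equation for $x^v-x^{v'}-Y$ contains no control. Instead it has the forcing terms $AY$ and $BY$, whose norms in $V^*$ and $\mathcal L_2^0(H)$ are at most $C\|Y\|_V$. It\^o's formula for the squared norm, coercivity and Gr\"onwall's inequality give
\begin{equation}\label{weakstab}
\E\big((x^v-x^{v'})_T^\star\big)^2\le C\|G\|^2[v-v']^2 .
\end{equation}

Let $\hat x$ correspond to $\varphi=v-v'$, and put $\tilde x=x^v-x^{v'}-\hat x$. Since the derivatives are Lipschitz, $\tilde x$ solves the linearized equation with drift and diffusion forcing bounded by $CR_t$, where
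\[
R_t=(x^v-x^{v'})^\star_t\,\big((x^v-\bar x)^\star_t+(x^{v'}-\bar x)^\star_t\big).
\]
Cut off the forcing at a stopping time $\rho$. The energy estimate \cite[Theorem 3.1]{LSW} then gives $\E\|\tilde x(\rho)\|_H^2\le C\E R_\rho^2$. By (F3), $\E\tilde x_T^\star\le C\E R_T$.

The derivatives of $f$ and $h$ are bounded and Lipschitz. Hence $J^\circ(v)-J^\circ(v')$ differs from the left side of \eqref{duality} by at most $C\E(R_T+\tilde x^\star_T)$. The Cauchy--Schwarz inequality and \eqref{weakstab} complete the proof.
\end{proof}

\begin{remark}\label{growth}
Condition (H4) holds whenever $J$ is strongly convex. This is the case if $b,\sigma$ are affine and $f,h$ are convex. By Proposition \ref{three} with $v'=\bar u$, it is also the case for all coefficients satisfying (H1)--(H2) if $\|G\|$ is small enough. Convexity is not used in the next theorem.
\end{remark}

\subsection{First-order expansion}

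From now on $\bar u$ is the minimizer in (H4). By Proposition \ref{three}, the gradient of $J$ at $\bar u$ is $\bar u-\zeta$. Thus $\bar u=\Pi\zeta$, in agreement with the notation of Section \ref{sec:proj}. Put
\[
\Delta(v)=\E\int_0^T\Big(\tfrac12|v-\bar u|^2+\psi(v)\Big)dt .
\]
Proposition \ref{three} becomes
\begin{equation}\label{red}
|J(v)-J(v')-\Delta(v)+\Delta(v')|\le C[v-v']\big([v-\bar u]+[v'-\bar u]\big).
\end{equation}

\begin{theorem}\label{main}
Assume (H1)--(H4). For every probability measure $\mu$ on $[0,1]$,
\[
\lim_{\eps\downarrow0}\frac{J^*_\eps-J_0^*}\eps=\frac12\,\E\int_0^T\big\la\Gamma\tau_\mu(\Gamma)G^*q,G^*q\big\ra dt .
\]
The limit is the same if the controls are required to equal $\bar u(0)$ on $[-\eps,0)$.
\end{theorem}

\begin{proof}
We usually omit the index $\eps$ from processes.

\emph{Step 1. The upper bound.} Fix $\delta>0$. By Proposition \ref{cell} and compactness of $[0,1]$, there is a Borel map $\gamma\mapsto g_\gamma$ with finitely many values such that $\mathcal E_\gamma(g_\gamma)\le\tau_\mu(\gamma)+\delta$. Take
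\[
u=\Pi\big(\zeta-\sqrt\eps\,I_\eps(g_\Gamma\Sigma)\big),\qquad v=M_\eps u,
\]
where $g_\Gamma\Sigma$ stands for $(r,a)\mapsto g_{\Gamma(r)}(a)\Sigma(r)$. This control equals $\bar u(0)$ at negative times. By \eqref{incr},
\[
u(t-\eps s)=\Pi\big(\zeta(t)+\sqrt\eps\,e_s(t)\big),\qquad e_s\simeq-I_\eps(g^s_\Gamma\Sigma).
\]
The kernel has range in $E$, because $E$ is $\Gamma$-invariant. Apply Lemma \ref{lin} and integrate in $s$, recalling that $\psi$ is affine. We obtain
\begin{gather*}
\eps^{-1/2}(v-\bar u)\simeq-I_\eps\big(\Gamma(F+Mg_\Gamma)\Sigma\big),\\
\eps^{-1}\E\int_0^T\psi(v)dt\to\frac12\int\big(\Gamma(I-\Gamma)g_\Gamma^s\Sigma,g_\Gamma^s\Sigma\big)_{\mathbb H}\,\mu(ds).
\end{gather*}
On the eigenspace of $\Gamma$ for an eigenvalue $\gamma$, the two terms of $\Delta(v)/\eps$ thus have the total weight $\frac12\gamma\mathcal E_\gamma(g_\gamma)$. Also $[v-\bar u]=o(\sqrt\eps)$ by Lemma \ref{fast}. Inequality \eqref{red} with $v'=\bar u$ now gives
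\[
\limsup_{\eps\downarrow0}\frac{J(v)-J_0^*}\eps\le\frac12\big(\Gamma\tau_\mu(\Gamma)\Sigma,\Sigma\big)+\frac\delta2\|\Sigma\|^2 .
\]
Letting $\delta\downarrow0$ proves the upper bound.

\emph{Step 2. A priori bounds.} Now choose $v=M_\eps u$ with $J(v)\le J_\eps^*+\eps^2$, and put
\[
y_s(t)=\frac{u(t-\eps s)-\bar u(t)}{\sqrt\eps},\qquad y=\int y_s\,\mu(ds)=\frac{v-\bar u}{\sqrt\eps},\qquad X=\tfrac12|y|^2+\frac{\psi(v)}\eps .
\]
By Step 1 and (H4), $y$ is bounded in $L^2$. By \eqref{red}, $X\ge0$ is bounded in $L^1$.

Let $\mathcal C=\{(t,\omega):\zeta\notin U\}$ for a smooth body, and $\mathcal C=\emptyset$ for a polytope. Fix $\delta\in(0,1)$ and put
\[
\mathcal S=\mathcal C^c\cup\{\delta\le|\nu|\le1/\delta\},\qquad\mathcal C'=\mathcal C\cap\{|\nu|\ge\delta/2\}.
\]
By \eqref{roll},
\begin{equation}\label{ys}
\int\|\one_{\mathcal C'}y_s\|^2\mu(ds)\le C/\delta .
\end{equation}
Outside $\mathcal C'$ we use only the bound $|y_s|\le C\eps^{-1/2}$.

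\emph{Step 3. Test processes.} Fix $L\ge1$. With the kernels of Lemma \ref{dual}, put
\[
\Phi_s=\one_{\mathcal S}\,k_{\Gamma,s}\Sigma,\quad\Phi=\int\Phi_s\,\mu(ds),\quad
\theta=-\one_{\mathcal S}P\,I_\eps\Phi,\quad\eta_s=-\one_{\mathcal S\cap\mathcal C}P\,I_\eps(\Phi_s-\Phi).
\]
Then $\int\eta_s\mu(ds)=0$. Since $k_{0,s}=0$ and the range of $\Sigma$ lies in $E$, we have $P\Phi_s=\Phi_s$. Outside $\mathcal C$ the spectrum of $\Gamma$ lies in $\{0,1\}$, so $\Phi_s=\Phi$ there. Lemma \ref{fast} therefore gives
\begin{equation}\label{tests}
\theta\simeq-I_\eps\Phi,\qquad\eta_s\simeq-I_\eps(\Phi_s-\Phi).
\end{equation}
Define
\[
W=\la\theta,y\ra+\int\la\eta_s,y_s\ra\mu(ds)-\tfrac12\la\Gamma\theta,\theta\ra-\tfrac12\int\la\Lambda^{-1}\eta_s,\eta_s\ra\mu(ds),
\]
where the terms containing $\eta_s$ are zero outside $\mathcal S\cap\mathcal C$. By Lemma \ref{fast}, \eqref{ys} and the bound on $y$, the family $W$ is uniformly integrable. We claim that
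\begin{equation}\label{Wlim}
\E\int_0^TW\,dt\to\tfrac12\big(\one_{\mathcal S}\Gamma D_L(\Gamma)\Sigma,\Sigma\big).
\end{equation}

First we replace $\theta$ and $\eta_s$, in the first two terms of $W$, by the right sides of \eqref{tests}. For $\theta$, and for $\eta_s$ on $\mathcal C'$, the error tends to zero in $L^1$ by Step 2.

Outside $\mathcal C'$ we have $\eta_s=0$. The kernel $(\Phi_s-\Phi)(r,a)$ vanishes unless $(r,\omega)\in\mathcal S\cap\mathcal C$ and $a\le L+1$, because the eigenvalues of $\Gamma$ are less than $1$ on $\mathcal C$. Stochastic integrals are local, and $\nu$ is a $1$-Lipschitz function of $\zeta$. Hence, outside $\mathcal C'$, the process $I_\eps(\Phi_s-\Phi)$ vanishes except on
\[
\mathcal B=\Big\{\sup_{t-(L+1)\eps\le r\le t}|\zeta(t)-\zeta(r)|\ge\delta/2\Big\}.
\]
By \eqref{osc}, the set $\mathcal B$ has measure $O(\eps)$, so $\one_{\mathcal B}y_s$ is bounded in $L^2$. By uniform integrability, $\one_{\mathcal B}I_\eps(\Phi_s-\Phi)\simeq0$. This error therefore tends to zero as well.

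The integral of the first two terms of $W$ is thus $-\int(I_\eps\Phi_s,y_s)\mu(ds)+o(1)$. By Lemma \ref{dual}(ii), we may apply Lemma \ref{orth} with $\varphi_\eps=u-\bar u$. This replaces $y_s$ by
\[
\eps^{-1/2}\big(\bar u(\cdot-\eps s)-\bar u\big)\simeq-I_\eps(\one_{[0,s)}\Gamma\Sigma),
\]
where we used \eqref{incr} and Lemma \ref{lin}. The first two terms consequently contribute
\[
\int\big(\Phi_s,\one_{[0,s)}\Gamma\Sigma\big)_{\mathbb H}\,\mu(ds)
\]
in the limit. On $\mathcal S\cap\mathcal C$, the matrix $\Lambda^{-1}P=\Gamma(I-\Gamma)^{-1}$ is bounded. By Lemma \ref{fast}, the last two terms contribute
\[
-\tfrac12(\Gamma\Phi,\Phi)_{\mathbb H}-\tfrac12\int\big(\Gamma(I-\Gamma)^{-1}(\Phi_s-\Phi),\Phi_s-\Phi\big)_{\mathbb H}\,\mu(ds).
\]
Adding these expressions proves \eqref{Wlim}.

\emph{Step 4. An undelayed competitor.} Fix $N\ge1$ and let $\mathcal G=\mathcal S\cap\{X+|\theta|\le N\}$. After removing from $\mathcal G$ a set whose measure tends to zero, we construct $\tilde v\in\mathcal U_0$, equal to $v$ outside $\mathcal G$, such that
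\begin{equation}\label{comp}
\eps^{-1/2}(\tilde v-v)\simeq-\one_{\mathcal G}\Gamma\theta,\qquad
\frac{\Delta(v)-\Delta(\tilde v)}\eps\ge\E\int_0^T\one_{\mathcal G}W\,dt-o(1).
\end{equation}
Let $\tilde X$ be defined as $X$, with $\tilde v$ in place of $v$. There are three cases.

(a) \emph{$U$ is a polytope, or $\zeta$ is an interior point of $U$.} Take $\tilde v=v-\sqrt\eps\theta$, and remove from $\mathcal G$ the points at which this is not in $U$. The constraints active at $\bar u$ are constant along $\theta$. The others hold once $\eps$ is below a positive threshold depending only on $\zeta(t,\omega)$ and $N$. Hence the measure of the removed set tends to zero. Here $\Gamma\theta=\theta$, $\theta\perp\nu$ and $\eta_s=0$, so
\[
X-\tilde X=\la\theta,y\ra-\tfrac12|\theta|^2=W .
\]

(b) \emph{$U$ is a smooth body and $\zeta\in\partial U$.} Take $\tilde v=\Pi(v-\sqrt\eps\theta)$. The vector $\theta$ is tangent at $\bar u$, and $v\in U$ satisfies $|v-\bar u|=O(\sqrt\eps)$. Taylor's formula for the signed distance shows that $v-\sqrt\eps\theta$ is within $O(\eps)$ of $U$. Since $\psi=0$ and $\Gamma=I$, we get $\tilde v=v-\sqrt\eps\,\Gamma\theta+O(\eps)$ and $X-\tilde X=W+O(\sqrt\eps)$.

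(c) \emph{$U$ is a smooth body and $\delta\le|\nu|\le1/\delta$.} Take
\[
\tilde v=\Pi(\zeta+\sqrt\eps\,e),\qquad e=(I+\Lambda)Py-\theta .
\]
The vector $e$ is bounded on $\mathcal G$, and $|y-Py|=\psi(v)/(|\nu|\sqrt\eps)=O(\sqrt\eps)$. Since $\nabla\Pi$ is uniformly continuous near the relevant values of $\zeta$,
\[
\eps^{-1/2}(\tilde v-\bar u)=\Gamma e+o(1)=y-\Gamma\theta+o(1)
\]
uniformly. By \eqref{env}, again uniformly,
\begin{equation}\label{Xt}
\tilde X=\tfrac12\la\Gamma e,e\ra+o(1)=\tfrac12\la(I+\Lambda)Py,Py\ra-\la\theta,y\ra+\tfrac12\la\Gamma\theta,\theta\ra+o(1).
\end{equation}
Apply \eqref{supp} with $a=u(t-\eps s)$ and $\beta=\beta_s:=\sqrt\eps(\Lambda Py+\eta_s)$, and integrate in $s$. Since $\int\eta_s\mu(ds)=0$,
\[
X\ge\tfrac12\la(I+\Lambda)Py,Py\ra+\int\Big(\la\eta_s,y_s\ra-\tfrac12\la\Lambda^{-1}\eta_s,\eta_s\ra-\varpi(|\beta_s|)\frac{|\beta_s|^2}\eps\Big)\mu(ds).
\]
On $\mathcal G\cap\mathcal C$ the family $|\beta_s|^2/\eps$ is uniformly integrable, so the term containing $\varpi$ tends to zero in $L^1$. Subtracting \eqref{Xt} gives $X-\tilde X\ge W$, up to an error that tends to zero in $L^1$. This proves \eqref{comp}.

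\emph{Step 5. Conclusion.} The measure of $\mathcal S\setminus\mathcal G$ is at most $C/N+o(1)$, and $\theta$ and $W$ vanish outside $\mathcal S$. Moreover $[\Gamma\theta]\to0$ by Lemma \ref{fast}. By \eqref{Wlim}, \eqref{comp} and uniform integrability, there are numbers $c_N\to0$ such that
\[
\limsup_{\eps\downarrow0}\frac{[\tilde v-v]}{\sqrt\eps}\le c_N,\qquad
\liminf_{\eps\downarrow0}\frac{\Delta(v)-\Delta(\tilde v)}\eps\ge\tfrac12\big(\one_{\mathcal S}\Gamma D_L(\Gamma)\Sigma,\Sigma\big)-c_N .
\]
We have $J(\tilde v)\ge J_0^*$ and $[v-\bar u]=O(\sqrt\eps)$. Use \eqref{red} with $v'=\tilde v$ and let $N\to\infty$. This gives
\[
\liminf_{\eps\downarrow0}\frac{J_\eps^*-J_0^*}\eps\ge\tfrac12\big(\one_{\mathcal S}\Gamma D_L(\Gamma)\Sigma,\Sigma\big).
\]
On $\mathcal S$, the eigenvalues of $\Gamma$ other than $1$ are bounded away from $1$. Thus $D_L(\Gamma)$ is bounded there, uniformly in $L$. Let $L\to\infty$, using Lemma \ref{dual}(iii), and then let $\delta\downarrow0$. This proves the lower bound. The last assertion of the theorem follows because the control of Step 1 has the required initial segment.
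\end{proof}

\subsection{Three other regimes}

Without constraints, the zeros of $\hat\mu$ play no role. The first part of the next theorem applies to the full recursive problem of \cite{LSW}, including controlled diffusion, since its cost is continuous in the delayed control.

\begin{theorem}\label{free}
Let $U=\R^n$.
\begin{itemize}
\item[(i)] If $J$ is any continuous functional on $L^2_{\mathbb F}(0,T;\R^n)$, then for every $\eps>0$ the value $J^*_\eps$ is the same for $\mu$ as for the point mass at $d_\mu$.
\item[(ii)] Under (H1), (H2) and (H4), we have $(J^*_\eps-J_0^*)/\eps\to\frac12d_\mu\|G^*q\|^2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Every $M_\eps u$ is adapted to $\mathcal F'_t=\mathcal F_{t-\eps d_\mu}$. The $(\mathcal F'_t)$-adapted square integrable processes are the closed span of the products $\xi\phi$, where $\xi$ is $\mathcal F'_a$-measurable and $\phi\in L^2(a,T)$ is deterministic. For such a product, $u(t)=\xi\phi(t+\eps d_\mu)$ is admissible, and $M_\eps u=\xi\,(\mu'*\phi)$. Here $\mu'$ is the image of $\mu$ under $s\mapsto\eps(s-d_\mu)$, so $0\in\operatorname{supp}\mu'$. By (F2), the range of $M_\eps$ is dense in the $(\mathcal F'_t)$-adapted processes. That space depends only on $\eps d_\mu$.

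(ii) By (i) we may take $\mu$ to be a point mass, for which $\tau_\mu\equiv d_\mu$. Follow the proof of Theorem \ref{main} for polytopes, with $\Gamma=I$ and $\psi=0$. Boundedness of $U$ is needed there only to apply Lemma \ref{orth}. Now $\lambda_1=\one_{[0,d_\mu)}$, so $I_\eps\Phi(t)$ is orthogonal to every square integrable $\mathcal F'_t$-measurable variable. The conclusion of Lemma \ref{orth} therefore holds without boundedness.
\end{proof}

At the other extreme, drop the quadratic term from the cost. If $\mu_2$ is the point mass at $0$, then \eqref{adj} gives $d\zeta=\beta\,dt+\Sigma\,dw$ with $\beta\in L^2_{\mathbb F}(0,T;\R^n)$.

\begin{theorem}\label{bang}
Assume (H1)--(H2), with $b,\sigma$ affine, $f,h$ convex, and $\mu_2$ the point mass at $0$. Let $U$ be any compact convex set, replace $J$ by $J^\circ$, and let $\bar u$ be a minimizer. Suppose that $\la\zeta(t),\cdot\ra$ has a unique maximizer on $U$ almost everywhere. Then
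\[
\lim_{\eps\downarrow0}\frac{J_\eps^*-J_0^*}\eps=m_\mu\,\E\Big[S_U(\zeta(T))-S_U(\zeta(0))-\int_0^T\la\bar u,\beta\ra dt\Big].
\]
For $U=[-1,1]$, the right side is $m_\mu$ times the expected local time of $\zeta$ at $0$.
\end{theorem}

\begin{proof}
Optimality gives $\bar u=\nabla S_U(\zeta)$ almost everywhere. By convexity and Proposition \ref{three},
\begin{equation}\label{sand}
0\le J^\circ(v)-J_0^*-\E\int_0^T\big(S_U(\zeta)-\la\zeta,v\ra\big)dt\le C[v-\bar u]^2 .
\end{equation}
We have $(\zeta,M_\eps u)=\E\int_{-\eps}^T\la Z,u\ra dt\le\E\int_{-\eps}^TS_U(Z)dt$, where
\[
Z(t)=\E^{\mathcal F_t}\int(\zeta\one_{[0,T]})(t+\eps s)\,\mu(ds).
\]
On $[0,T-\eps]$, we have $Z=\zeta+\eps m_\mu\beta+o(\eps)$ in $L^1$. On the intervals $[-\eps,0)$ and $(T-\eps,T]$, we have $Z(t)=\chi(t)\zeta(t)+o(1)$ in $L^1(\Omega)$, uniformly in $t$, where $\chi(t)=\mu\{s:t+\eps s\in[0,T]\}$. The integrals of $\chi$ over these two intervals are $\eps m_\mu$ and $\eps(1-m_\mu)$.

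Extend $\bar u$ to negative times by a maximizer of $\la\zeta(0),\cdot\ra$. By dominated convergence, both $\E\int_{-\eps}^TS_U(Z)dt$ and $\E\int_{-\eps}^T\la Z,\bar u\ra dt$ equal
\[
\E\int_0^TS_U(\zeta)dt+\eps m_\mu\E\Big[\int_0^T\la\bar u,\beta\ra dt+S_U(\zeta(0))-S_U(\zeta(T))\Big]+o(\eps).
\]
The first identity and \eqref{sand} give the lower bound. The second gives the upper bound with $u=\bar u$, since $[M_\eps\bar u-\bar u]=O(\eps)$. The last assertion is Tanaka's formula.
\end{proof}

Finally, let the control act nonlinearly, also on the diffusion. Consider a finite-dimensional problem with a deterministic initial state,
\[
dx=b(t,x,v)dt+\sigma(t,x,v)dw,\qquad J(v)=\E\Big[\int_0^Tf(t,x,v)dt+h(x(T))\Big].
\]
Here $U$ is compact and convex, $b,\sigma,f$ are bounded and continuous, and $b,\sigma$ are uniformly Lipschitz in $(x,v)$. We assume:
\begin{itemize}
\item[(M)] There are $\mathcal V,\mathbf u\in C_b^{1,2}$, with $\mathcal V(T,\cdot)=h$ and $\mathbf u(t,x)\in\operatorname{int}U$, such that
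\[
\mathcal H(t,x,v)=\partial_t\mathcal V+\la b,\nabla\mathcal V\ra+\tfrac12\operatorname{tr}(\sigma\sigma^*\nabla^2\mathcal V)+f
\]
vanishes at $v=\mathbf u(t,x)$ and is at least $c|v-\mathbf u(t,x)|^2$ on $U$, for some $c>0$. Moreover, $\partial_v^2\mathcal H$ exists and is bounded and continuous.
\end{itemize}
Let $(\bar x,\bar u)$ be the pair generated by the feedback $\mathbf u$. Put
\[
R=\partial_v^2\mathcal H(t,\bar x,\bar u)\ge2cI,\qquad\Sigma=\nabla\mathbf u(t,\bar x)\,\sigma(t,\bar x,\bar u).
\]

\begin{theorem}\label{markov}
Under these assumptions, $(J_\eps^*-J_0^*)/\eps\to\frac12\tau_\mu(1)\,\E\int_0^T\la R\Sigma,\Sigma\ra dt$.
\end{theorem}

\begin{proof}
For $v\in\mathcal U_0$, let $a(t)=\mathbf u(t,x^v(t))$, extended by $a(0)$ to negative times, and let $y=\eps^{-1/2}(v-a)$. The process $a$ is an It\^o process whose coefficients are bounded uniformly in $v$. It\^o's and Taylor's formulas give
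\[
\frac{J(v)-J_0^*}\eps=\frac1\eps\E\int_0^T\mathcal H(t,x^v,v)dt=\tfrac12(R_\eps y,y),
\]
where $R_\eps$ is an average of $\partial_v^2\mathcal H$ over the segment from $a$ to $v$.

Suppose that $v=v_\eps$ is such that $y$ is bounded in $L^2$. Gr\"onwall's inequality gives $x^v\simeq\bar x$ and $v\simeq\bar u$. Thus $R_\eps\to R$ boundedly in measure, and the diffusion coefficient of $a$ tends to $\Sigma$ in $L^2$. It follows that
\begin{equation}\label{Ma}
\eps^{-1/2}(M_\eps a-a)\simeq-I_\eps(F\Sigma).
\end{equation}

For the upper bound, fix $g\in L^2(\R_+)$ and use the feedback $u=\Pi(a-\sqrt\eps I_\eps(g\Sigma))$, $v=M_\eps u$. The resulting delay equation has Lipschitz coefficients, and $y$ is bounded in $L^2$. Since $\bar u$ is interior, the projection is active only on a set whose measure tends to zero. There it changes its argument by at most $\sqrt\eps|I_\eps(g\Sigma)|$. By \eqref{Ma} and Lemma \ref{fast}, $y\simeq-I_\eps((F+Mg)\Sigma)$, and so
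\[
(R_\eps y,y)\to\mathcal E_1(g)\,(R\Sigma,\Sigma).
\]
Now minimize over $g$.

For the lower bound, take $v=M_\eps u$ with $J(v)\le J_\eps^*+\eps^2$. Then $y$ is bounded in $L^2$ by (M). Let $\theta=-I_\eps(\lambda_1R\Sigma)$. Lemma \ref{orth} with $\varphi_\eps=u-a$, together with \eqref{Ma} and \eqref{lam1}, shows that both $(\theta,y)$ and $(R^{-1}\theta,\theta)$ tend to $\tau_\mu(1)(R\Sigma,\Sigma)$. Where $|R_\eps-R|\le\delta$,
\[
\tfrac12\la R_\eps y,y\ra\ge\la\theta,y\ra-\tfrac12\la R^{-1}\theta,\theta\ra-\tfrac\delta2|y|^2 .
\]
On the complement the left side is nonnegative, and the first two terms on the right are negligible by uniform integrability. Integrate, and let $\eps\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\begin{remark}
With controlled diffusion, some regularity assumption is necessary for the price to be $O(\eps)$. Take $dx=v\,dw$ in $\R$, $x(0)=0$, $T=2\pi$ and $U=[-1,1]$. Let $\phi(t)=c\sum_{j\ge1}2^{-j/4}\cos(2^jt)$, with $c>0$ so small that $|\phi|\le1$. Let $\rho$ be the minimum of $T$ and the exit time of $\int\phi\,dw$ from $(-1,1)$. With $f=0$ and $h(x)=-x\int_0^\rho\phi\,dw$, the cost \eqref{cost} equals $\frac12\|v-\phi\one_{[0,\rho]}\|^2$ plus a constant.

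If $\mu$ is uniform, then $M_\eps u$ is $(2/\eps)$-Lipschitz, so its coefficient of $\cos(2^jt)$ is $O(2^{-j}/\eps)$. Choose $2^j$ comparable to a large multiple of $\eps^{-4/3}$. Since $\mathbb P(\rho=T)>0$, we obtain $J^*_\eps-J_0^*\ge c'\eps^{2/3}$.
\end{remark}

\section{Some applications}\label{sec:app}

\subsection{Constrained LQ problems for PSEEs}

For linear quadratic (LQ) problems, no hypothesis on the optimal control is needed.

\begin{corollary}\label{LQ}
Assume (H1) and (H3). Let $b,\sigma,\mu_2$ be as in (H2), with $b,\sigma$ affine. Let $f=\frac12\la F_1(t)x(t),x(t)\ra_H$ and $h(x)=\frac12\la F_2x,x\ra_H$. Here $F_1,F_2$ are uniformly bounded nonnegative symmetric operators, strongly progressively measurable and strongly $\mathcal F_T$-measurable respectively. Then \eqref{formula} holds.
\end{corollary}

\begin{proof}
The cost is strongly convex, so (H4) holds. The data of \eqref{adj} are square integrable, so \cite[Theorem 3.4]{LSW} and \eqref{duality} still apply. Doob's inequality for $\E^{\mathcal F_s}[\partial h]$ gives \eqref{semi}. In the proof of Proposition \ref{three} we now have $\tilde x=0$, so the derivatives of $f$ and $h$ need not be bounded. Besides (H3) and (H4), the proof of Theorem \ref{main} uses only \eqref{semi} and \eqref{red}.
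\end{proof}

For instance, consider a parabolic SPDE with memory, driven by actuators $g_1,\dots,g_n\in V$, so that $Gv=\sum_iv_ig_i$. Under the hypotheses of Theorem \ref{main} or Corollary \ref{LQ}, the box $U=[-r,r]^n$ gives
\[
J_\eps^*-J_0^*=\frac\eps2\,\tau_\mu(1)\sum_{i=1}^n\E\int_0^T\one_{\{|\zeta_i|<r\}}|\Sigma_i|^2dt+o(\eps),
\]
where $\zeta_i=-\la g_i,p\ra_H$ and $\Sigma_i$ is the $i$th row of $\Sigma$. The ball of radius $r$ gives
\begin{equation}\label{ball}
J_\eps^*-J_0^*=\frac\eps2\,\E\int_0^T\Big[\one_{\{|\zeta|\le r\}}\tau_\mu(1)|\Sigma|^2+\one_{\{|\zeta|>r\}}\frac r{|\zeta|}\,\tau_\mu\Big(\frac r{|\zeta|}\Big)|P\Sigma|^2\Big]dt+o(\eps),
\end{equation}
where $P$ is the projection onto $\zeta^\perp$.

\subsection{Delays that are free to first order}

\begin{corollary}
Assume the hypotheses of Theorem \ref{main} or Corollary \ref{LQ}.
\begin{itemize}
\item[(i)] Let $U$ be a polytope and $\|\Gamma\Sigma\|>0$. Then $J^*_\eps-J^*_0=o(\eps)$ if and only if $0\in\operatorname{supp}\mu$ and $\hat\mu$ has no zero with positive real part.
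\item[(ii)] Let $U$ be a smooth body and $\|\one_{\{\zeta\notin U\}}\Gamma\Sigma\|>0$. Then $J^*_\eps-J^*_0=o(\eps)$ if and only if $\mu$ is the point mass at $0$.
\end{itemize}
\end{corollary}

\begin{proof}
For a polytope, $\Gamma\tau_\mu(\Gamma)=\tau_\mu(1)\Gamma$, so (i) follows from \eqref{zeros}. For (ii), the eigenvalues of $\Gamma$ are less than $1$ on $\{\zeta\notin U\}$, and $\tau_\mu(\gamma)\ge(1-\gamma)m_\mu$ by Proposition \ref{cell}.
\end{proof}

\begin{example}
If $\mu$ has a nonincreasing density on $[0,1]$, it is a mixture of uniform laws on intervals $[0,r]$. Then $z\hat\mu(z)$ is a mixture of the functions $(1-e^{-zr})/r$, which have positive real part for $\operatorname{Re}z>0$. Hence $\tau_\mu(1)=0$. In particular, a moving average is free to first order under a box constraint, although it is charged by the second term of \eqref{ball}.

The reflection $s\mapsto1-s$ preserves $|\hat\mu(i\xi)|$. By \eqref{tau}, a nondecreasing density therefore has $\tau_\mu(1)=2m_\mu-1$. The density $2s$ costs nothing without constraints, for every $\eps$, by Theorem \ref{free}. Under any box constraint it costs, to first order, as much as a pure lag of $\eps/3$.
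\end{example}

\begin{example}
Let $\mu$ put mass $1-a$ at $0$ and mass $a$ at $1$. Then $|\hat\mu(i\xi)|^2=1-4a(1-a)\sin^2(\xi/2)$. Define $a'\le\frac12$ by $a'(1-a')=\gamma a(1-a)$. The argument of the logarithm in \eqref{tau} is then the squared modulus of the transform for the parameter $a'$. That transform has no zero with positive real part, so the integral term in \eqref{tau} equals $-a'$ by \eqref{zeros}. Thus
\[
\tau_\mu(\gamma)=a-\tfrac12+\tfrac12\sqrt{1-4\gamma a(1-a)},\qquad\tau_\mu(1)=(2a-1)^+ .
\]
Under a polytope constraint, up to half of the control may arrive late at no first-order cost.
\end{example}

\end{document}
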